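# Optimal Convergence Order of Tangent and Adjoint Methods for Large Banded Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparse direct Broyden method of Cao and Han uses one function value and one Jacobian–vector product per full step, and it converges superlinearly. We determine how fast any deterministic method with information of this kind can converge, in exact arithmetic, when the Jacobian is Lipschitz continuous and nonsingular. Let each evaluation return $F(x)$, $p$ forward-mode products whose directions are fixed before the evaluation, and $q$ reverse-mode products. For a band of $m>p+q$ diagonals that includes the tridiagonal part, the optimal R-order in dimension $n$ is $\tau_d+O(1/n)$. Here $\tau_d$ is the positive root of $t^{d+1}=t^d+1$ and $d=\lfloor m/(1+p+q)\rfloor$. If one forward direction must be the last step, as in the direct tangent condition, the same holds with $d=\lfloor (m-1)/(p+q)\rfloor$. The order $\tau_d$ is attained by a sparse two-sided update. We also express the optimal dimension-free order of every repetitive family of patterns through bipartite rigidity. That result allows an arbitrary known linear part and requires the reverse-mode weights to be fixed before each evaluation.

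**Keywords:** sparse nonlinear equations; direct tangent condition; automatic differentiation; optimal R-order; lower bound; bipartite rigidity

**MSC:** 65H10; 65Y20; 90C53

## 1. Introduction

This paper concerns the system

$$F(x)=0,\qquad x\in R^n, \tag{1}$$

where the Jacobian $F'$ is Lipschitz continuous and has a known sparsity pattern. Schubert's method [1] solves (1) from function values alone. Cao and Han [2] replaced its secant condition by the direct tangent condition

$$B_{k+1}s_k=F'(x_{k+1})s_k,\qquad s_k=x_{k+1}-x_k,$$

and obtained global and superlinear convergence, without an estimate of the order. They point out that automatic differentiation [3] supplies both the tangents $F'(x)v$ and the adjoints $\sigma^TF'(x)$. We ask what order can be reached with these products by any method, whatever its memory and arithmetic cost.

Let $\tau_d$ denote the positive root of

$$t^{d+1}=t^d+1.$$

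For dense systems, Broyden's method has R-order at least $2^{1/(2n)}$ [4], and the sequential secant method has R-order at least $\tau_n$ when its points stay in general position [5,6]. Griewank, Schlenkrich and Walther [7] obtained $\tau_n$ for a two-sided rank-one update without that hypothesis. All these bounds tend to one as $n$ grows. For sparse systems, Li's successive column correction [8] renews one group of columns per iteration, so it renews a band of $m$ diagonals in $m$ iterations.

Limits on the order of scalar methods with memory go back to Brent, Winograd and Wolfe [9], and Jankowska [6] studied the order available from multivariate secant information. The recent proofs of the Kung–Traub conjecture [10] and of a version for systems [11] concern methods without memory, and do not involve sparsity.

Much is also known about recovering one fixed sparse matrix, from forward products [12,13] or from products on both sides [14,15]. The matrices that escape two-sided products are the stresses of bipartite rigidity [16], which also occur in matrix completion [17]. These results do not bound the order of a solver, because a solver needs only the root and not the whole Jacobian. Adjoints make this difference important. They couple the equations, and a method can use them to confine the uncertainty of the root to a subspace of its own choice.

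For deterministic methods in exact arithmetic, with forward directions fixed before each evaluation, we prove the following.

(a) If $d+1$ generic evaluations leave no stress on the pattern, a sparse two-sided update has order $\tau_d$. It can be made globally convergent under the assumptions of [2] (Theorems 1 and 2).

(b) For bands that include the tridiagonal part and are not determined by one evaluation, the best such order is optimal up to $O(1/n)$. This holds even if the adjoint weights depend on the current function value (Theorem 4).

(c) The same rule gives the optimal dimension-free order for every repetitive family of patterns that is not determined by one evaluation, such as a grid stencil on growing cubes. Here a known linear part is allowed, and the weights are fixed before each evaluation (Theorem 5).

Table 1 illustrates (b). Compared with function values alone, the direct tangent condition is worth exactly one diagonal. The same product taken in a freely chosen direction is worth about half of the band, and so is one adjoint.

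**Table 1.** Optimal order per evaluation for $m$ diagonals, as $n\to\infty$.

| Information per evaluation | $d$ | $m=3$ | $m=5$ | $m=7$ |
|---|---|---|---|---|
| $F$ (for comparison) | $m$ | 1.380 | 1.285 | 1.232 |
| $F,\ F's$ (as in [2]) | $m-1$ | 1.466 | 1.325 | 1.255 |
| $F,\ F'v$ | $\lfloor m/2\rfloor$ | 1.618 | 1.466 | 1.380 |
| $F,\ \sigma^TF'$ | $\lfloor m/2\rfloor$ | 1.618 | 1.466 | 1.380 |
| $F,\ F's,\ \sigma^TF'$ (as in [7]) | $\lfloor (m-1)/2\rfloor$ | 1.618 | 1.466 | 1.380 |
| $F,\ F'v,\ \sigma^TF'$ | $\lfloor m/3\rfloor$ | 1.618 | 1.618 | 1.466 |

Section 2 describes the model and the update, and proves local convergence. Section 3 gives the global algorithm. Section 4 proves a general lower bound on the error, and Section 5 applies it to bands and repetitive families. Section 6 concludes.

## 2. A Sparse Two-Sided Update and Local Convergence

A *pattern* is a set $P\subseteq\{1,\dots,n\}^2$, and $\mathcal M(P)$ is the space of matrices that vanish outside $P$. For a known matrix $A$, let $\mathcal F(A,P)$ be the class of continuously differentiable $F:R^n\to R^n$ with $F'(x)-A\in\mathcal M(P)$ for all $x$. The class in [2] is $\mathcal F(0,P)$. It equals $\mathcal F(A,P)$ whenever $A\in\mathcal M(P)$.

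Fix integers $p,q\ge0$. In the $k$th *sweep*, a method chooses $x_k\in R^n$, $V_k\in R^{n\times p}$ and $\Sigma_k\in R^{n\times q}$, and receives

$$F(x_k),\qquad F'(x_k)V_k,\qquad \Sigma_k^TF'(x_k).$$

Every evaluation counts as a sweep, including a line search trial. A *method* is any deterministic rule that knows $A$, $P$ and $x_0$, and chooses $x_k$ and $V_k$ from the results of the earlier sweeps. Its weights $\Sigma_k$ are *preset* if they are chosen from the same data. They are *adaptive* if they may also depend on $F(x_k)$ and $F'(x_k)V_k$.

A method is *direct* if $p\ge1$ and the first column of $V_k$ is a multiple of $x_k-x_{k-1}$ for $k\ge1$. The algorithm of [2], with a given $B_0$, is direct with $(p,q)=(1,0)$. We treat general and direct methods together by setting

$$a_j=\begin{cases}j(p+1)-1&\text{for general methods},\\ jp&\text{for direct methods},\end{cases}\qquad b_j=jq. \tag{2}$$

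In $j$ consecutive sweeps after sweep $0$, the forward directions and the differences of the points together span a space of dimension at most $a_j$.

Let $V\in R^{n\times a}$ and $\Sigma\in R^{n\times b}$. As in [16], a *stress* on $P$ is a matrix $E$ with

$$0\ne E\in\mathcal M(P),\qquad EV=0,\qquad \Sigma^TE=0.$$

We call $P$ *$(a,b)$-stressed* if a stress exists for every $(V,\Sigma)$, and *$(a,b)$-free* otherwise. In the free case almost every pair $(V,\Sigma)$ has no stress, because some maximal minor of the linear system for $E$ is a nonzero polynomial.

A *stencil pattern* has the form $\{(i,j)\in X\times X: j-i\in O\}$, where $X,O\subset Z^\nu$ are finite. A band is the case in which $\nu=1$ and both sets are intervals. The following lemma combines Vandermonde compression [12] with substitution by rows and columns [14].

**Lemma 1.** *Let $|O|=m$. If $a+b\ge m$, the stencil pattern is $(a,b)$-free for every $X$. If $a+b<m$, it is $(a,b)$-stressed whenever $X$ is a sufficiently large cube.*

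**Proof.** Take Vandermonde matrices $V$ and $\Sigma$ with distinct nodes, and let $E$ be a stress. Each nonzero row of $E$ has at least $a+1$ nonzero entries, and each nonzero column has at least $b+1$. In particular, $a,b<m$.

Order $Z^\nu$ lexicographically and write $O=\{o_1<\dots<o_m\}$. Let $i$ be the first nonzero row of $E$ and $j$ its first nonzero column. Row $i$ gives $j\le i+o_{m-a}$, and column $j$ gives $i\le j-o_{b+1}$. Hence $b+1\le m-a$, which proves the first claim.

On a cube with $n$ points the pattern has $mn-o(n)$ entries, while a stress is subject to at most $(a+b)n$ linear equations. This proves the second claim. □

Suppose now that $d\ge0$ and that $P$ is $(a_{d+1},b_{d+1})$-free. Choose unit vectors $\bar u_k$ and matrices $\bar V_k,\Sigma_k$, all periodic in $k$ with period $d+1$. In the direct case, let the first column of $\bar V_k$ be $\bar u_{k-1}$. Each of the $d+1$ maps

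$$\Phi_k(E)=\Big((E\bar V_j,\ \Sigma_j^TE)_{k-d\le j\le k},\ (E\bar u_j)_{k-d\le j<k}\Big)$$

involves $a_{d+1}$ independently chosen right vectors and $b_{d+1}$ left vectors. We can therefore fix a generic choice for which all of them are injective on $\mathcal M(P)$.

**Algorithm 1** (Local two-sided method)

*Step 0.* Given $y$ with $0<\|F(y)\|<1$, define for $j\ge0$

$$t_j=\tau_d^{\,j-d-2}\ln\frac1{\|F(y)\|},\qquad h_j=\frac{e^{-t_j}}{t_j}.$$

Set $z_0=\dots=z_{d+1}=y$ and $k:=0$.

*Step 1.* Make a sweep at $x_k=z_k+h_k\bar u_k$ with $V_k=\bar V_k$ and $\Sigma_k$. In the direct case, replace the first column of $V_k$ by $(x_{k-1}-x_k)/h_{k-1}$, or by zero if $k=0$.

*Step 2.* If $k\ge d+1$, let $B_k$ minimize over $B\in A+\mathcal M(P)$ the sum

$$\sum_{j=k-d}^{k}\Big(\|(B-F'(x_j))V_j\|_F^2+\|\Sigma_j^T(B-F'(x_j))\|_F^2\Big)+\sum_{j=k-d}^{k-1}\frac{\|B(x_j-x_k)-F(x_j)+F(x_k)\|^2}{h_j^2}, \tag{3}$$

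and set $z_{k+1}=x_k-B_k^{-1}F(x_k)$.

*Step 3.* Set $k:=k+1$ and return to Step 1.

**Remark 1.** The displacement $h_k\bar u_k$ enforces the general position that is assumed in classical secant theory [5,6]. For a band, the normal equations of (3) are banded. An iteration then costs $O(n)$ arithmetic operations for fixed $m,p,q$.

**Theorem 1.** *Let $P$ be $(a_{d+1},b_{d+1})$-free and $F\in\mathcal F(A,P)$. Suppose that $F(x^*)=0$, that $F'(x^*)$ is nonsingular, and that $F'$ is Lipschitz continuous near $x^*$. If $y\ne x^*$ is close enough to $x^*$, then Algorithm 1 is well defined and $\|x_k-x^*\|\le2h_k$ for all $k$.*

**Proof.** Fix a small $\omega\in(0,1)$. Since $t_0\to\infty$ as $y\to x^*$, we may assume that $h_{j+1}\le\omega h_j$ for all $j$ and that

$$\|y-x^*\|\le C\|F(y)\|=Ce^{-\tau_dt_{d+1}}\le\omega h_{d+1}.$$

Thus $\|z_j-x^*\|\le\omega h_j$ for $j\le d+1$. Suppose that this holds for all $j\le k$, where $k\ge d+1$. Then $\|x_j-x^*\|\le2h_j$ for $j\le k$, and

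$$\Big\|\frac{x_j-x_{j'}}{h_j}-\bar u_j\Big\|\le3\omega\qquad(j<j'\le k).$$

The linear map underlying the least squares problem (3) is therefore within $O(\omega)$ of $\Phi_k$. For small $\omega$, its least singular value is bounded below independently of $k$.

The matrix $F'(x^*)$ is feasible in (3), and by Lipschitz continuity it gives the value $O(h_{k-d}^2)$. Hence $B_k$ is unique and $\|B_k-F'(x^*)\|\le Ch_{k-d}$. In particular, $B_k^{-1}$ exists and is uniformly bounded. Using $t_{k+1}=t_k+t_{k-d}$, we get

$$\|z_{k+1}-x^*\|\le C\|B_k(x_k-x^*)-F(x_k)\|\le C'h_kh_{k-d}=\frac{C'\tau_d}{t_{k-d}}\,h_{k+1}.$$

This is at most $\omega h_{k+1}$ when $t_0$ is large, which completes the induction. □

## 3. Algorithm and Global Convergence

The following conditions are implied by Assumption 1 of [2].

**Assumption 1.** *The set $\Omega=\{x:\|F(x)\|\le\|F(x_0)\|\}$ is bounded, and $F'$ is Lipschitz continuous and nonsingular on $\Omega$.*

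A method has *order* $\rho>1$ on $\mathcal F(A,P)$ if, for all $F$ in this class and all $x_0$ satisfying Assumption 1, there are a zero $x^*$ and constants $c,C>0$ such that

$$\|x_k-x^*\|\le C\exp(-c\rho^k)\qquad(k\ge0).$$

Here $k$ counts all sweeps. We write $\rho(A,P)$ for the supremum of the orders of the methods of a given type.

To globalize Algorithm 1 we use compass search [18], because it needs only function values and so suits every $p$ and $q$.

**Algorithm 2** (Global two-sided method)

*Step 0.* Set $y:=x_0$ and $\delta:=1$.

*Step 1.* While one of the points $y\pm\delta e_i$ has a smaller residual norm than $y$, replace $y$ by the first such point.

*Step 2.* If $F(y)=0$, remain at $y$. If $0<\|F(y)\|<1$, run Algorithm 1 from $y$. Abandon the run as soon as $B_k$ is not unique or is singular, or

$$\max\{\|F(x_k)\|,\ \|x_{k+1}-x_k\|\}>e^{-t_k}. \tag{4}$$

*Step 3.* Halve $\delta$ and return to Step 1.

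**Theorem 2.** *If $P$ is $(a_{d+1},b_{d+1})$-free, then Algorithm 2 has order $\tau_d$ on $\mathcal F(A,P)$ for every $A$. Its weights are preset.*

**Proof.** Step 1 always ends, because it moves through distinct points of a lattice inside $\Omega$. We may suppose that it never ends at an exact zero. By (4), a run that is never abandoned converges to a zero, with error at most $\sum_{j\ge k}e^{-t_j}=O(e^{-t_k})$. Only finitely many sweeps precede such a run, so it suffices to show that one occurs.

If none occurs, then $\delta\to0$, and the points $y$ that reach Step 2 have an accumulation point $x^*\in\Omega$. They satisfy $\|F(y\pm\delta e_i)\|^2\ge\|F(y)\|^2$ for all $i$. The mean value theorem gives $F'(x^*)^TF(x^*)=0$, so $F(x^*)=0$ and $x^*$ is interior to $\Omega$.

By Theorem 1, for $y$ near $x^*$ the left side of (4) is at most $Ch_k=Ce^{-t_k}/t_k$. Once $t_0\ge C$, the run is never abandoned. This is a contradiction. □

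## 4. A Lower Bound for All Methods

We follow the classical plan of changing $F$ in ways that the past evaluations cannot detect [9]. Because of the adjoints, several equations must be changed together, and we use stresses for this. Each change moves the root only within a subspace that the method can influence. Condition (3) below ensures that the next stresses still respond to this motion.

**Assumption 2.** *There are integers $d,K,\kappa\ge1$ and subpatterns $Q_1,\dots,Q_N\subseteq P$, called blocks, with the following properties. The sets of rows and columns that meet $Q_l$ are denoted by $R_l$ and $C_l$.*

*(1) Each $Q_l$ is $(a_d,b_d)$-stressed, and $|C_l|\le\kappa$.*

*(2) $A$ is nonsingular, and no entry of $A^{-1}$ is zero.*

*(3) Let $J$ be any set of $K$ block indices. For $l\in J$, let $u_l$ and $w_l$ be nonzero vectors supported on $R_l$ and $C_l$, respectively. Then $w_j^TA^{-1}u_l\ne0$ for some $j,l\in J$, possibly equal.*

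By compactness there is $c_0\in(0,1]$ such that, for unit vectors in (3), some $|w_j^TA^{-1}u_l|$ is at least $c_0$. We also take $c_0$ no larger than the modulus of any entry of $A^{-1}$.

**Lemma 2.** *Let Assumption 2 hold, and let $L$ be a nonempty set of block indices.*

*(i) If $u_l,w_l$ $(l\in L)$ are unit vectors supported as in (3), then fewer than $K$ indices $j\in L$ satisfy $\max_{l\in L}|w_j^TA^{-1}u_l|<c_0$.*

*(ii) Consider at most $M$ affine functions of $\theta\in[-1,1]^L$, each having a linear coefficient of modulus at least $c_0$. Then for some $\theta$ all of them have modulus at least $c_0/(2M)$.*

**Proof.** A set of $K$ such indices in (i) would contradict the choice of $c_0$. In (ii), a uniformly random $\theta$ violates each inequality with probability at most $1/(2M)$. □

Write $\|G\|_{C^2}=\sup_x(\|G(x)\|+\|G'(x)\|+\|G''(x)\|)$. We call $G$ *invisible* to sweep $j$ if

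$$G(x_j)=0,\qquad G'(x_j)V_j=0,\qquad \Sigma_j^TG'(x_j)=0.$$

**Theorem 3.** *Let Assumption 2 hold, and let $H>d$ be an integer with $N\ge(\kappa+1)KH$. For every method with preset weights, every $x_0$ and every $\eta>0$, there is a $C^2$ map $F(x)=Ax+G(x)$ in $\mathcal F(A,P)$ with the following properties. It satisfies $\|G\|_{C^2}\le\eta$ and Assumption 1, it has a unique zero $x^*$, and for some $C$,*

$$\|x_k-x^*\|\ge\exp\!\Big(-C\big(2^{(d+1)/H}\tau_d\big)^k\Big)\qquad(k\ge0). \tag{5}$$

*The same holds for adaptive weights if the blocks are full, that is, if $Q_l=R_l\times C_l$ with $|R_l|>b_d$ and $|C_l|>a_d$.*

**Proof.** Put $M=N(\kappa+1)H$ and $\gamma=c_0/(4M)$. Decrease $\eta$ so that $\eta\|A^{-1}\|\le1/2$, and so that $\|\bar A-A\|\le\eta$ implies $\|\bar A^{-1}-A^{-1}\|\le\gamma/N$. Every map $Ax+G(x)$ with $\|G\|_{C^2}\le\eta$ then satisfies Assumption 1, and it has a unique zero by the contraction principle. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$.

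The *phase* of $k$ is its remainder modulo $H$. For a small $\lambda\in(0,1/2]$, set $\epsilon_{-1}=1$ and

$$\epsilon_k=\lambda2^{-k}\cdot\begin{cases}\epsilon_{k-1}^2&\text{in phases }0,\dots,d,\\ \epsilon_{k-1}\epsilon_{k-1-d}&\text{in the other phases}.\end{cases} \tag{6}$$

During the construction, constants $C$ are independent of $k$ and $\lambda$.

Start with $F^0(x)=Ax$, $z_0=0$ and $L_{-1}=\{1,\dots,N\}$. Stage $k$ produces a map $F^{k+1}\in\mathcal F(A,P)$, its zero $z_{k+1}$, and a nonempty index set $L_k$. Sweep $k$ is then answered by $F^{k+1}$. The difference $F^{k+1}-F^k$ will be invisible to all sweeps before $k$, and we shall have

$$\|F^{k+1}-F^k\|_{C^2}\le C\lambda2^{-k},\qquad \|z_{k+1}-z_k\|\le C\epsilon_k, \tag{7}$$

$$|(z_{k+1}-x_i)_c|\ge\gamma\epsilon_k\qquad(i\le k,\ l\in L_k,\ c\in C_l). \tag{8}$$

Since $\epsilon_{i+1}\le\lambda\epsilon_i$, we can fix $\lambda$ so small that (7) implies $\|F^j-F^0\|_{C^2}\le\eta$ and

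$$\|z_{j'}-z_j\|\le\gamma\epsilon_i/4\qquad(i<j\le j') \tag{9}$$

for all maps and zeros constructed so far.

*Part 1: The available perturbations.* Stage $k$ uses smooth maps $G_l\in\mathcal F(0,P)$, $l\in L_{k-1}$, which are invisible to the sweeps before $k$ and satisfy

$$u_l:=G_l(z_k)\text{ is a unit vector supported on }R_l,\qquad \epsilon_k\|G_l\|_{C^2}\le C\lambda2^{-k}. \tag{10}$$

In phases $0,\dots,d$, pick $(i,c)\in Q_l$ and take

$$G_l(x)=\psi\Big(\frac{|(x-z_k)_c|}{\gamma\epsilon_{k-1}}\Big)e_i.$$

By (8) at stage $k-1$, this map vanishes near all earlier points, and (10) follows from (6). In the other phases, the maps $G_l$ come from Part 4 of the previous stage.

*Part 2: Test vectors and the set $L_k$.* The earlier sweeps determine $x_k$ and $V_k$, and also $\Sigma_k$ if the weights are preset. The coordinate vectors $e_c$, $c\in C_l$, are called the *test vectors* of block $l$. We choose $L_k$ so that every test vector $w$ of every block in $L_k$ satisfies

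$$\max_{l\in L_{k-1}}|w^TA^{-1}u_l|\ge c_0. \tag{11}$$

In phases $0,\dots,d-1$ the $u_l$ are coordinate vectors, so we can take $L_k=\{1,\dots,N\}$.

In phases $d,\dots,H-1$, each $l\in L_{k-1}$ first receives one more test vector $w_l$. Let $\mathcal V$ be the span of the vectors $x_j-x_k$ and the columns of $V_j$, for $k-d<j\le k$. Then $\dim\mathcal V\le a_d$. Put $r=\gamma\epsilon_{k-d}$. Let $\Psi_l(x)$ be the diagonal matrix with entries

$$\Psi_l(x)_{ii}=\psi\big(\|(x-z_k)_{S_{li}}\|/r\big),\qquad S_{li}=\{c:(i,c)\in Q_l\},$$

for $i\in R_l$, and zero entries elsewhere. We need a nonzero $E_l\in\mathcal M(Q_l)$ with

$$E_l\mathcal V=0,\qquad \Sigma_j^T\Psi_l(x_j)E_l=0\quad(k-d<j\le k). \tag{12}$$

- For preset weights, Assumption 2(1) supplies $E_l$ at once. Scale it so that its longest row has norm one, and call that row $w_l^T$.
- For adaptive weights and full blocks, choose now a unit vector $w_l\perp\mathcal V$ supported on $C_l$. After sweep $k$, choose a unit vector $\xi_l$ supported on $R_l$ with $\Sigma_j^T\xi_l=0$ for $k-d<j\le k$, and set $E_l=\xi_lw_l^T$. Since $\Psi_l(x)$ is a multiple of the identity on $R_l$, (12) holds.

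In both cases the rows of $E_l$ have norm at most one, and $\|E_ls\|\ge|w_l^Ts|$ for all $s$.

Let $L_k$ consist of the blocks in $L_{k-1}$ all of whose test vectors satisfy (11). Applying Lemma 2(i) at most $\kappa+1$ times shows that fewer than $(\kappa+1)K$ blocks are lost. There are $H-d$ such stages before all blocks are restored, so $L_k$ is nonempty.

*Part 3: Moving the root.* By (11) and Lemma 2(ii), there are $\theta_l\in[-1,1]$ such that

$$\Big|w^T\Big(z_k-x_i+\epsilon_kA^{-1}\sum_{l\in L_{k-1}}\theta_lu_l\Big)\Big|\ge2\gamma\epsilon_k$$

for every test vector $w$ of a block in $L_k$ and every $i\ge0$ with $k-H<i\le k$. Define

$$F^{k+1}=F^k-\epsilon_k\sum_{l\in L_{k-1}}\theta_lG_l.$$

The first bound in (7) follows from (10). Let $\bar A$ be the mean of the Jacobian of $F^{k+1}$ on the segment from $z_k$ to $z_{k+1}$. Then $z_{k+1}-z_k=\epsilon_k\bar A^{-1}\sum_l\theta_lu_l$. This gives the second bound in (7) and, by the choice of $\eta$,

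$$|w^T(z_{k+1}-x_i)|\ge\gamma\epsilon_k \tag{13}$$

for the same $w$ and $i$. Thus (8) holds for $i>k-H$.

If $i\le k-H$, some $k'\in[i,k-1]$ has phase $0$, and $L_{k'}$ contains all blocks. By (8) at stage $k'$ and (9),

$$|(z_{k+1}-x_i)_c|\ge\tfrac34\gamma\epsilon_{k'}\ge\gamma\epsilon_k.$$

So (8) holds for all $i\le k$.

*Part 4: Perturbations for the next stage.* Suppose that the phase of $k$ lies in $\{d,\dots,H-2\}$. For $l\in L_k$, put $g_l=\|E_l(z_{k+1}-x_k)\|$. Then $g_l\ge\gamma\epsilon_k$ by (13). The maps for stage $k+1$ are

$$G_l(x)=g_l^{-1}\,\Psi_l(x)E_l(x-x_k).$$

Component $i$ depends only on the variables in $S_{li}$, so $G_l\in\mathcal F(0,P)$.

If $k-d<j\le k$, then $E_l(x_j-x_k)=0$. Hence $G_l(x_j)=0$ and $G_l'(x_j)=g_l^{-1}\Psi_l(x_j)E_l$, and (12) shows that $G_l$ is invisible to sweep $j$.

If $j\le k-d$, we use $L_k\subseteq L_{k-d}$. By (8) and (9), $|(x_j-z_k)_c|\ge3r/4$ for all $c\in C_l$. Thus $G_l$ vanishes near $x_j$.

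By (9), $\|z_{k+1}-z_k\|\le r/4$. All cutoffs therefore equal one at $z_{k+1}$, and $G_l(z_{k+1})$ is a unit vector supported on $R_l$. On the support of the $i$th cutoff we have $|e_i^TE_l(x-x_k)|\le g_l+r$. The product rule gives

$$\|G_l\|_{C^2}\le C\Big(\frac1{r^2}+\frac1{g_lr}\Big)\le\frac{C'}{\epsilon_k\epsilon_{k-d}}.$$

By (6), this is (10) for stage $k+1$. The construction is complete.

*Part 5: The limit.* By (7), the maps $F^k$ converge in $C^2$ to some $F\in\mathcal F(A,P)$, and $z_k$ converges to its zero $x^*$. The difference $F-F^{k+1}$ is invisible to sweeps $0,\dots,k$. Hence the method applied to $F$ makes exactly the sweeps constructed above. By (8) and (9),

$$\|x_k-x^*\|\ge\tfrac34\gamma\epsilon_k.$$

Set $\ell_k=\ln\big(2^{k+d+2}/(\lambda\epsilon_k)\big)$. By (6), $\ell_k\le2\ell_{k-1}$ in phases $0,\dots,d$, and $\ell_k\le\ell_{k-1}+\ell_{k-1-d}$ otherwise. The quantity $\max_{j\le k}\ell_j\tau_d^{-j}$ therefore at most doubles in $d+1$ out of every $H$ stages, and does not increase in the others. Thus $\ell_k=O\big((2^{(d+1)/H}\tau_d)^k\big)$, which gives (5). □

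**Remark 2.** If $x_0=0$, the starting point lies within $O(\eta)$ of the root, so the obstruction is local. A method also gains nothing by reporting an estimate other than $x_k$ from the first $k$ sweeps. One adds that estimate to the points avoided in Part 3 and doubles $M$.

## 5. Optimal Orders for Sparse Patterns

For $m>p+q$, the largest $j$ with $a_j+b_j<m$ is

$$d(m)=\begin{cases}\lfloor m/(1+p+q)\rfloor&\text{for general methods},\\ \lfloor (m-1)/(p+q)\rfloor&\text{for direct methods}.\end{cases} \tag{14}$$

In both cases $d(m)\ge1$. We first consider the band

$$P_n=\{(i,j):-\beta\le j-i\le\beta'\},\qquad \beta,\beta'\ge1,\qquad m=\beta+\beta'+1.$$

Assumption 2 must now be verified with $A$ itself inside the band. We use a difference operator, whose homogeneous solutions are polynomials.

**Lemma 3.** *Let $a,b\ge0$ with $a+b=m-1$, and let $N=\lfloor n/m\rfloor-1$. Then $P_n$ contains $N$ full blocks with $b+1$ rows and $a+1$ columns, for which some $A\in\mathcal M(P_n)$ satisfies conditions (2) and (3) of Assumption 2 with $K=m^4$.*

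**Proof.** For $l=1,\dots,N$, put

$$c_l=lm+\beta',\qquad R_l=\{lm,\dots,lm+b\},\qquad C_l=\{c_l-a,\dots,c_l\}.$$

Then $R_l\times C_l\subseteq P_n$, and the sets $C_l$ are disjoint.

Let $\Delta$ be the forward difference. Define $(Ax)_i=(\Delta^{m-1}x)(i-\beta)$, where $x$ is extended by zero outside $\{1,\dots,n\}$. If $Ax=0$, then on $\{1-\beta,\dots,n+\beta'\}$ the sequence $x$ is a polynomial of degree at most $m-2$ with $m-1$ zeros. So $A$ is nonsingular.

It suffices to prove condition (3) for this $A$. Indeed, that condition is open in $A$ by compactness. Condition (2) holds on a dense subset of $\mathcal M(P_n)$, because the entries of the inverse are rational functions and $\mathrm{tridiag}(-1,2,-1)$ has a positive inverse.

Let $\pi(t)=(t+1)\cdots(t+m-2)/(m-2)!$, and define

$$(Tu)(j)=\sum_{i\le j-\beta'}\pi(j-i-\beta')\,u_i.$$

Since $\sum_{t\ge0}\pi(t)\zeta^t=(1-\zeta)^{-(m-1)}$, we have $(\Delta^{m-1}Tu)(i-\beta)=u_i$. Hence $Tu-A^{-1}u$ is the restriction of a polynomial of degree at most $m-2$. As $n\times n$ matrices,

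$$\operatorname{rank}(T-A^{-1})\le m-1. \tag{15}$$

For a nonzero vector $u_l=\sum_{i=0}^b\alpha_{li}e_{lm+i}$, define the polynomial

$$f_l(t)=\sum_{i=0}^b\alpha_{li}\,\pi(t-c_l-i).$$

Because $\pi$ vanishes at $-1,\dots,-(m-2)$,

$$(Tu_l)(j)=0\ \ (j<c_l),\qquad (Tu_l)(c_l)=\alpha_{l0},\qquad (Tu_l)(j)=f_l(j)\ \ (j>c_l-a). \tag{16}$$

Any $m-1$ consecutive shifts of $\pi$ are linearly independent. Thus $f_l\ne0$ whenever $a\ge1$ or $\alpha_{l0}=0$.

*Claim.* For any set $J$ of $m^3$ blocks and any nonzero $u_l,w_l$ supported on $R_l,C_l$, some $w_j^TTu_l$ with $j,l\in J$ is nonzero.

Consider a space $U$ of polynomials of degree at most $m-2$, of dimension $r\ge1$. Choose a monic basis $\phi_1,\dots,\phi_r$ with distinct degrees. Its Casorati determinant is

$$\det[\phi_i(t+j-1)]_{i,j=1}^r=\det[\Delta^{j-1}\phi_i(t)]_{i,j=1}^r.$$

This polynomial has degree less than $m^2$. It is nonzero, since its leading coefficient is the Vandermonde determinant of the degrees. Except at its zeros, evaluation at $t,\dots,t+r-1$ is an isomorphism from $U$ onto $R^r$.

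Suppose that the claim fails. For $l\in J$, let $U_l=\operatorname{span}\{f_j:j\in J,\ j<l\}$. At most $m-1$ indices satisfy $f_l\notin U_l$, and there are at most $m-1$ distinct nonzero spaces $U_l$. Since $(m-1)(1+m^2)<m^3$, we can pick $l\in J$ such that $f_l\in U_l$ and the Casorati determinant of $U_l$ has no zero in $C_l$. The last condition is void if $U_l=0$. Put $r=\dim U_l$.

By (16), $w_l$ annihilates the restriction of $U_l$ to $C_l$. If $r\ge a+1$, that restriction is the whole space, which is impossible. Hence $r\le a$. Moreover, no nonzero element of $U_l$ vanishes at all the $r$ points $c_l-a+1,\dots,c_l-a+r$.

If $\alpha_{l0}=0$, then $f_l\ne0$, and by (16) it vanishes at the $a$ points $c_l-a+1,\dots,c_l$. This is impossible, so $\alpha_{l0}\ne0$. Now $0=w_l^TTu_l=\alpha_{l0}(w_l)_{c_l}$. Thus $w_l$ is supported on the first $a$ points of $C_l$, and in particular $a\ge1$.

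It follows that $f_l\ne0$. Since $f_l$ vanishes at $c_l-a+1,\dots,c_l-1$, we must have $r=a$. But then $U_l$ takes arbitrary values at the first $a$ points of $C_l$, and so $w_l=0$. This contradiction proves the claim.

Finally, take $m^4$ blocks and split them into $m$ consecutive groups of size $m^3$. By (16), the matrix $(w_j^TTu_l)$ is block lower triangular. By the claim, its $m$ diagonal blocks are nonzero, so its rank is at least $m$. By (15), the matrix $(w_j^TA^{-1}u_l)$ is nonzero. □

**Theorem 4.** *Let $P_n$ be a band of $m>p+q$ diagonals that includes the tridiagonal part, and let $d=d(m)$ be given by (14). There is a constant $C_m$ such that, for all sufficiently large $n$,*

$$\tau_d\le\rho(0,P_n)\le\tau_d+\frac{C_m}{n}.$$

*This holds for general and for direct methods, with preset or adaptive weights. Algorithm 2 has order $\tau_d$ for every $n$.*

**Proof.** Since $a_{d+1}+b_{d+1}\ge m$, Lemma 1 and Theorem 2 give the order $\tau_d$.

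For the other inequality, apply Lemma 3 with $b=b_d$ and $a=m-1-b_d\ge a_d$. The blocks are full, with $|R_l|>b_d$ and $|C_l|>a_d$, so they always carry a stress of rank one. Assumption 2 thus holds with $\kappa=m$ and $K=m^4$, and $\mathcal F(A,P_n)=\mathcal F(0,P_n)$. Theorem 3 with

$$H=\Big\lfloor\frac{\lfloor n/m\rfloor-1}{(m+1)m^4}\Big\rfloor$$

gives $\rho(0,P_n)\le2^{(d+1)/H}\tau_d$. Since $d\le m$, the result follows. □

We now turn to other patterns. Call a family $\mathcal P$ *repetitive* if, for every $Q\in\mathcal P$ and every $N$, some member of $\mathcal P$ contains $N$ copies of $Q$ on pairwise disjoint rows and pairwise disjoint columns. A fixed stencil on growing cubes is repetitive. So are the block diagonal repetitions of any pattern.

**Theorem 5.** *Let $\mathcal P$ be repetitive, and suppose that some member is $(a_1,b_1)$-stressed. Let $d$ be the supremum of all $j$ for which some member is $(a_j,b_j)$-stressed, and put $\tau_\infty=1$. Then, for general or direct methods with preset weights,*

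$$\inf_{P\in\mathcal P}\ \inf_A\ \rho(A,P)=\tau_d.$$

**Proof.** Suppose first that $d<\infty$. Every member is $(a_{d+1},b_{d+1})$-free, so the infimum is at least $\tau_d$ by Theorem 2.

Choose an $(a_d,b_d)$-stressed member $Q$, of size $\kappa\times\kappa$, and a member $P$ that contains $N$ disjoint copies of it. Put $K=2\kappa$ and fix $K$ of these copies. For given unit vectors $u_l,w_l$, the $K^2$ equations $w_j^TZu_l=0$ on a matrix $Z\in R^{n\times n}$ are independent, because they involve disjoint sets of entries. The unit vectors range over a manifold of dimension at most $2K(\kappa-1)<K^2$.

The matrices $Z$ that satisfy these equations for some choice of vectors therefore form a smooth image of a manifold of dimension less than $n^2$. This set has measure zero. There are finitely many choices of the $K$ copies, so Assumption 2 holds with $A=Z^{-1}$ for almost every $Z$. Applying Theorem 3 and letting $N\to\infty$ shows that the infimum is at most $\tau_d$.

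If $d=\infty$, the same argument gives the upper bound $\tau_j$ for every $j$, and $\tau_j\to1$. □

**Corollary 1.** *For a stencil with $m>p+q$ points on growing cubes in any space dimension, the infimum in Theorem 5 is $\tau_{d(m)}$.*

**Proof.** Combine Theorem 5 with Lemma 1. □

**Remark 3.** Once adjoints are available, the row and column lengths do not determine the order. A full $m\times m$ block is $(a,b)$-stressed exactly when $a<m$ and $b<m$. In the setting of Theorem 5, take general methods with $p=1$ and $m\ge3$. Adding one adjoint per sweep changes $d$ from $\lfloor m/2\rfloor$ to $\lfloor m/3\rfloor$ for a stencil with $m$ points. For repeated full $m\times m$ blocks, it leaves $d=\lfloor m/2\rfloor$ unchanged.

## 6. Conclusions

For large banded systems with Lipschitz Jacobian, Theorem 4 shows how far the superlinear convergence in [2] can be improved by deterministic methods. With $m$ diagonals and the information of the sparse direct Broyden method, the optimal dimension-free order is $\tau_{m-1}$. Freeing the direction of the product raises it to $\tau_{\lfloor m/2\rfloor}$, and adding one adjoint gives $\tau_{\lfloor m/3\rfloor}$. For tridiagonal systems both of the latter equal the golden ratio.

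These are asymptotic results in exact arithmetic, with constants that depend on the problem and its dimension. The algorithms have not been tested numerically. The lower bounds do not cover randomized methods, classes smoother than $C^2$, or forward directions chosen after the current function value is known. For general multidimensional stencils, we do not know whether Corollary 1 remains true with $A=0$ or with adaptive weights.

## References

1. Schubert, L.K. Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian. *Math. Comput.* **1970**, *24*, 27–30.
2. Cao, H.; Han, J. A class of sparse direct Broyden method for solving sparse nonlinear equations. *Symmetry* **2022**, *14*, 1552.
3. Griewank, A.; Walther, A. *Evaluating Derivatives*, 2nd ed.; SIAM: Philadelphia, PA, USA, 2008.
4. Gay, D.M. Some convergence properties of Broyden's method. *SIAM J. Numer. Anal.* **1979**, *16*, 623–630.
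5. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
6. Jankowska, J. Theory of multivariate secant methods. *SIAM J. Numer. Anal.* **1979**, *16*, 547–562.
7. Griewank, A.; Schlenkrich, S.; Walther, A. *A Quasi-Newton Method with Optimal R-Order without Independence Assumption*; Matheon Preprint: Berlin, Germany, 2006.
8. Li, G. Successive column correction algorithms for solving sparse nonlinear systems of equations. *Math. Program.* **1989**, *43*, 187–207.
9. Brent, R.; Winograd, S.; Wolfe, P. Optimal iterative processes for root-finding. *Numer. Math.* **1973**, *20*, 327–341.
10. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. *arXiv* **2026**, arXiv:2610.40660.
11. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. *arXiv* **2026**, arXiv:2611.08801.
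12. Newsam, G.N.; Ramsdell, J.D. Estimation of sparse Jacobian matrices. *SIAM J. Algebr. Discrete Methods* **1983**, *4*, 404–418.
13. Amsel, N.; Chen, T.; Duman Keles, F.; Halikias, D.; Musco, C.; Musco, C. Fixed-sparsity matrix approximation from matrix-vector products. *arXiv* **2024**, arXiv:2402.09379.
14. Coleman, T.F.; Verma, A. The efficient computation of sparse Jacobian matrices using automatic differentiation. *SIAM J. Sci. Comput.* **1998**, *19*, 1210–1233.
15. Hossain, A.K.M.S.; Steihaug, T. Computing a sparse Jacobian matrix by rows and columns. *Optim. Methods Softw.* **1998**, *10*, 33–48.
16. Kalai, G.; Nevo, E.; Novik, I. Bipartite rigidity. *Trans. Am. Math. Soc.* **2016**, *368*, 5515–5545.
17. Singer, A.; Cucuringu, M. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* **2010**, *31*, 1621–1641.
18. Kolda, T.G.; Lewis, R.M.; Torczon, V. Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Rev.* **2003**, *45*, 385–482.
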